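# A Compact Formulation that Approximates the Set Partitioning Bound for Vehicle Routing in the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every fixed $\varepsilon>0$, we construct a compact formulation of the capacitated vehicle routing problem (CVRP) whose LP bound is at least $1-\varepsilon$ times the set partitioning bound on every instance in the Euclidean plane. Demands and vehicle capacity are arbitrary, and the fleet is unlimited. The constraints do not depend on the travel costs, so one polyhedron provides the guarantee for all placements of the customers. Dollevoet, Munari and Spliet showed that the set partitioning bound cannot be matched exactly in polynomial time unless $P=NP$, and their instances are Euclidean. Our result shows that in the plane the loss can be made arbitrarily small. In particular, on these instances one formulation of fixed polynomial degree comes within a factor $1-\varepsilon$ of all their $p$-step formulations. The degree depends on $\varepsilon$ and is very large, so the result is theoretical.

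## 1 Introduction

In the capacitated vehicle routing problem (CVRP), identical vehicles of limited capacity leave a depot to serve customers at minimum travel cost. Exact algorithms for it depend on strong LP bounds. The usual reference is the set partitioning bound, obtained from the formulation of Balinski and Quandt (1964) with one variable for every elementary route. Compact formulations have polynomial size, and much effort has gone into bringing their bounds closer to this reference.

Dollevoet, Munari and Spliet (2020) showed that this effort cannot succeed completely. Unless $P=NP$, no lower bound computable in polynomial time is always at least the set partitioning bound. They also introduced the $p$-step formulations, which are compact for fixed $p$ and reach the set partitioning bound once $p$ exceeds the number of customers. From these facts they deduced that no compact formulation is strongest if $P\ne NP$, and they proposed to study the strength attainable at each polynomial degree.

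Their work leaves open how much of the set partitioning bound a compact formulation has to give up. The $p$-step formulations can give up almost all of it. Place $p+1$ customers of unit demand at one point at distance 1 from the depot. For a large capacity $Q$, the construction in their Appendix B adapts to a $p$-step solution of cost $2(p+1)/Q$, whereas the set partitioning bound is 2. To our knowledge, the guarantees known for other compact formulations are constant factors. For example, subtour elimination and fractional capacity constraints give at least $2/7$ of the optimum on metric instances (Blauth et al. 2023, Section 7).

In this paper, we show that in the Euclidean plane an arbitrarily small loss is possible, for all demands and capacities. As is customary for CVRP formulations, the costs appear only in the objective. This requirement matters, because otherwise a bound could be computed by any algorithm and added as a single constraint. It also sets our result apart from geometric approximation algorithms, which build a decomposition from the coordinates. These include the scheme of Arora (1998) for the traveling salesman problem, the quasi-polynomial scheme of Sitters (2025) for unit demands, and the $(2+\varepsilon)$-approximation of Grandoni et al. (2023) for arbitrary demands. We use the geometry only in the analysis.

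Several ingredients come from earlier work. The formulation conditions on the visiting order of a few customers. This follows Carr (2004) and is related to local cuts (Applegate et al. 2001) and to the hierarchy of Sherali and Adams (1990). The analysis uses rings around the depot (Adamaszek et al. 2010), light spanners (Rao and Smith 1998), contraction of a light edge set (Klein 2008), linear grouping (Fernandez de la Vega and Lueker 1981) and tour partitioning (Haimovich and Rinnooy Kan 1985). Romero et al. (2023) replace structures of bounded treedepth by structures of bounded size in the context of constraint satisfaction.

Two further steps carry the proof. The first is a sampling result for planar routing problems that preserves connectivity, flows, cost and load together. The second handles an unbounded number of vehicles. It samples parts of routes independently and repairs the resulting flow imbalance on a light network.

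The paper has the following structure. Section 2 presents the formulation. Section 3 states the main theorem and reduces it to one ring. Section 4 contains the sampling result, and Section 5 treats a ring. We conclude in Section 6. The three longer proofs are in the appendices.

## 2 A formulation based on anchored walks

We fix notation in Section 2.1, describe a building block in Section 2.2, and assemble the formulation in Section 2.3.

### 2.1 The capacitated vehicle routing problem

Let $N'=\{1,\dots,n\}$ be the customers, let $0$ be the depot, and let $A$ contain all arcs between distinct locations. Customer $v$ has demand $0<q_v\le Q$. A route starts and ends at the depot and serves distinct customers of total demand at most $Q$. A solution consists of any number of routes that together serve each customer once. Its arc vector is $\theta$ and its cost is $c\cdot\theta$. We write $q(T)=\sum_{v\in T}q_v$, and similarly for other vectors.

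An instance is *Euclidean* if the locations are points in the plane, not necessarily distinct, and $c_{uv}=|u-v|$. We place the depot at the origin. The set partitioning bound is denoted by $z_{SP}$.

### 2.2 Walk systems

Fix an integer $K$, a set $S\subseteq N'$, and a sequence of *anchors* $a_0=0,a_1,\dots,a_s,a_{s+1}=0$. A walk system models closed walks that pass through the anchors in order and serve some customers of $S$. The part from $a_j$ to $a_{j+1}$ is *segment* $j$.

All variables are nonnegative. The main ones are:

- the total mass $\mu$ of the walks;
- the arc flow $x^j$ of segment $j$;
- the mass $y^j_v$ that serves $v\in S$ in segment $j$;
- the mass $y_T$ that serves all of $T$, for $T\subseteq S$ with $|T|\le K$, where $y_\emptyset=\mu$.

Let $U\subseteq S$ with $|U|\le K$. An *itinerary* $I=(I_0,\dots,I_s)$ is a list of possibly empty sequences in which each element of $U$ occurs at most once overall. For every $U$ and $I$ there is a variable $\zeta_{U,I}$. Between every two consecutive entries of $(a_j,I_j,a_{j+1})$ there is a flow on $A$ of value $\zeta_{U,I}$, which is a circulation if the entries coincide. Let $x^j_{U,I}$ be the sum of these flows in segment $j$. For all $U$, all $j$, all $v\in U$ and all $T\subseteq U$, we require

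$$\sum_I x^j_{U,I}=x^j,\qquad \sum_{I:\,v\in I_j}\zeta_{U,I}=y^j_v,\qquad \sum_{I\text{ containing }T}\zeta_{U,I}=y_T. \tag{1}$$

We write $y_v=y_{\{v\}}=\sum_j y_v^j$. Variables involving customers outside $S$ are read as zero.

For any $U$, decompose the flows into paths and cycles, and concatenate the paths along each itinerary. This gives weighted closed walks of total mass $\mu$, together with weighted cycles for each segment. Their arc usage in segment $j$ is exactly $x^j$, and the walks serve the customers of $U$ with the masses in (1). We call this a *$U$-decomposition*. It may differ from one $U$ to another.

### 2.3 The formulation and its size

Let $1/\varepsilon\ge 40$ be an integer, and let $k=\varepsilon^{-4}$. A *signature* $\sigma$ consists of a nonempty set $L_\sigma$ of at most $k$ customers with $q(L_\sigma)\le Q$, and a sequence of at most $2k$ distinct customers that includes $L_\sigma$. The set $L_\sigma$ represents the largest customers of a route, and the sequence represents its anchors.

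If $|L_\sigma|<k$, let $S_\sigma=\emptyset$ and $B_\sigma=0$. Otherwise, let $q^*$ be the smallest demand in $L_\sigma$, and define

$$S_\sigma=\{v\in N'\setminus L_\sigma: q_v\le q^*\},\qquad B_\sigma=Q-q(L_\sigma)+\varepsilon kq^*.$$

We call $B_\sigma$ the *budget*. It satisfies

$$q_v\le\varepsilon^3B_\sigma\qquad\forall v\in S_\sigma. \tag{2}$$

Below, a fraction with a zero budget in the denominator always has a zero numerator, and is read as zero.

The formulation has three parts.

1. The single-commodity flow formulation in the binary variables $\theta$ (Gavish 1984). It contains a flow bounded by $Q\theta$ that sends $q_v$ from the depot to each customer $v$.
2. The *giant tour system*. This is a walk system with $s=0$, $S=N'$, $\mu=1$, $x^0=\theta$ and $y_v=1$ for all $v$.
3. For every signature $\sigma$, a walk system with its anchors and with $S=S_\sigma$. Its variables carry the superscript $\sigma$.

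These are linked by

$$\sum_{\sigma,j}x^{\sigma,j}=\theta, \tag{3}$$

$$\sum_{\sigma:\,v\in L_\sigma}\mu^\sigma+\sum_\sigma y^\sigma_v=1\qquad\forall v\in N', \tag{4}$$

$$\sum_{v\in S_\sigma}q_v\,y^\sigma_{T\cup\{v\}}\le B_\sigma\,y^\sigma_T\qquad\forall\sigma,\ T\subseteq S_\sigma,\ |T|<K, \tag{5}$$

$$0\le\phi^{\sigma,j}\le\frac{B_\sigma}{k}\,x^{\sigma,j}\qquad\forall\sigma,j. \tag{6}$$

Here $\phi^{\sigma,j}$ is a flow that sends $q_vy_v^{\sigma,j}$ from the anchor $a_j$ to every $v\ne a_j$. We denote the LP bound by $z_{\varepsilon,K}$.

**Proposition 1.** *The formulation is valid for the CVRP, and its constraints do not depend on $c$. For fixed $\varepsilon$ and $K$, it has $n^{O(k+K)}$ variables and constraints.*

*Proof.* By the first part, a feasible binary $\theta$ is a CVRP solution. Conversely, take a solution. Concatenating its routes gives a solution of the giant tour system.

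For each route, let $L_\sigma$ consist of its $k$ largest customers, or all its customers if there are fewer. The remaining customers lie in $S_\sigma$ and have total demand at most $B_\sigma$. Accumulate their demands along the route. Make a customer an additional anchor if the sum reaches a new multiple of $B_\sigma/k$ there, and serve it in the segment that starts at it. This adds at most $k$ anchors and leaves a load of at most $B_\sigma/k$ strictly between consecutive anchors. The variables read off from the routes satisfy (1) and (3)–(6).

There are $n^{O(k)}$ signatures and $n^{O(K)}$ sets $U$. Each pair has a constant number of itineraries. □

## 3 LP bounds

Section 3.1 states the main result. Sections 3.2 and 3.3 reduce it to an inequality for one ring. In the analysis, $O(\cdot)$ hides absolute constants. A quantity is called *bounded* if it is bounded in terms of $\varepsilon$ and the parameters chosen before it, independently of the instance.

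### 3.1 Comparison with the set partitioning bound

**Theorem 2.** *There is an absolute constant $\gamma$ with the following property. For every $\varepsilon$ as above there is a $K$ such that*

$$z_{\varepsilon,K}\ge(1-\gamma\varepsilon)\,z_{SP}$$

*on every Euclidean instance, with arbitrary demands and capacity and an unlimited fleet.*

Rescaling $\varepsilon$ gives the statement in the abstract. The $p$-step bound $z_p$ never exceeds $z_{SP}$ (Dollevoet et al. 2020, Corollary 4), so we also obtain the following.

**Corollary 3.** *For every $\varepsilon>0$ there is one compact formulation, with constraints independent of the costs, whose LP bound is at least $(1-\varepsilon)z_p$ for all $p$ and all Euclidean instances with an unlimited fleet.*

The hardness proof of Dollevoet et al. places all customers at one point. Hence, unless $P=NP$, the factor in Theorem 2 cannot be replaced by 1 for any formulation constructible in polynomial time.

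### 3.2 Prices

By LP duality, $z_{SP}=\lambda(N')$ for *prices* $\lambda$ such that the total price of the customers on any route is at most its cost. By the triangle inequality, replacing negative prices by zero preserves this property. We therefore assume $\lambda\ge0$.

The budgets are defined so that a small overload can be tolerated.

**Lemma 4.** *Let $\sigma$ be a signature and $T\subseteq L_\sigma$. Let $S$ be a set of customers with $q(S)\le(1+\varepsilon)B_\sigma$ and $q_v\le\varepsilon B_\sigma$ for all $v\in S$. Every closed walk in the plane through the depot and $T\cup S$ has length at least $(1-2\varepsilon)\lambda(T\cup S)$.*

*Proof.* If $B_\sigma=0$, then $S$ is empty and $T$ fits in one vehicle. Otherwise, remove $\varepsilon k$ random members of $L_\sigma$, which leaves room for a load of $B_\sigma$. If $q(S)>B_\sigma$, arrange the demands of $S$ as intervals on a circle of circumference $q(S)$, and remove those meeting a random arc of length $\varepsilon B_\sigma$. Every customer survives with probability at least $1-2\varepsilon$, and the survivors fit in one vehicle. Shortcut the walk to the survivors in $T\cup S$ and take expectations. □

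### 3.3 Reduction to a ring

Fix a solution of the LP relaxation, and let $R=2^{1/\varepsilon}$. Define a map $g$ of the plane that preserves directions from the origin and changes the radius $r$ to

$$\begin{cases}0& r\le1\text{ or }r\ge2R,\\ 2(r-1)&1\le r\le2,\\ r&2\le r\le R,\\ 2R-r&R\le r\le2R.\end{cases}$$

This map is 2-Lipschitz. We call $g(v)$ the *image* of $v$, and write $\bar c_{uv}=|g(u)-g(v)|$. The customers in $C=\{v:2<|v|<R\}$ coincide with their images.

Let $\Lambda$ be the length of the arcs inside the annulus $\{1/2\le r\le2R\}$, weighted by $\theta$. Then $\bar c\cdot\theta\le2\Lambda$.

**Proposition 5.** *For every $\varepsilon$ there is a $K$ such that, on every Euclidean instance, every solution of the LP relaxation satisfies*

$$(1-O(\varepsilon))\,\lambda(C)\le\bar c\cdot\theta+O(\varepsilon\Lambda). \tag{7}$$

We prove Proposition 5 in Section 5.

*Proof of Theorem 2.* Let $r_i=2^sR^i$ for $i\in\mathbb Z$, where $s\in\{0,\dots,1/\varepsilon-1\}$. By averaging, we can choose $s$ so that the annuli $\{r_i\le r\le2r_i\}$ together contain weighted arc length and prices of only $O(\varepsilon)(c\cdot\theta+\lambda(N'))$.

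Apply (7) with $r_i$ as the unit of length, and sum over $i$ in the original units. The sets $C$ contain all customers outside these annuli, except those at the depot, whose price is zero. The terms $\bar c\cdot\theta$ sum to at most $c\cdot\theta$ plus four times the weighted length in these annuli. The terms $\Lambda$ sum to at most $2c\cdot\theta$. Hence $(1-O(\varepsilon))\lambda(N')\le(1+O(\varepsilon))\,c\cdot\theta$. □

## 4 Sampling in planar graphs

A walk system describes only $K$ customers at a time. This section explains why that is enough after a light set of edges has been contracted.

### 4.1 Known results

A single vertex has treedepth 1. A larger connected graph has treedepth at most $h$ if deleting some vertex leaves components of treedepth at most $h-1$. The treedepth of a disconnected graph is the maximum over its components. Taking minors does not increase treedepth. We use three known results.

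**Spanners** (see Narasimhan and Smid 2007). Every finite point set in the plane has a graph with straight edges that preserves distances within a factor $1+\varepsilon$. Its length is at most that of a minimum spanning tree times a constant depending on $\varepsilon$. Adding the crossings as vertices makes it a plane graph.

**Fragility** (Dvořák and Sereni 2020). For every $\alpha>0$ there is an $h$ such that every planar graph has a random vertex set, containing each vertex with probability at most $\alpha/2$, whose deletion leaves treedepth at most $h$. Apply this to the dual of a plane graph $G$ with edge lengths $c$, and take the edges incident with the deleted faces. We obtain an edge set $D$ with $c(D)\le\alpha c(G)$ such that the dual without $D$ has treedepth at most $h$.

**Low-diameter partitions** (Filtser 2019, Theorem 3, building on Klein et al. 1993). For a planar graph with nonnegative edge lengths $x$ and any $\Delta>0$, there is a random partition of the vertices into clusters that induce connected subgraphs of diameter at most $\Delta$. Each edge $e$ joins two different clusters with probability $O(x_e/\Delta)$.

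### 4.2 A sampling result

Let $G$ be a connected plane graph. Let $Z$ be an edge set such that the dual without $Z$ has treedepth at most $h$. Contract $Z$, and let $E'$ be the remaining edges, including loops.

At most $h$ vertices of $G/Z$ are *marked*, and one of them is the *root* $o$. We assume the following *cut condition*: if $E'$ is split into two nonempty parts whose only common vertex is $u\ne o$, then each part contains a marked vertex other than $u$. There is also a finite set of *parcels*, each located at a vertex of $G/Z$.

Fix an integer $\Delta\ge0$. A *configuration* consists of a multiplicity $m_e\in\{0,\dots,2\Delta+2\}$ for each $e\in E'$, a height $\psi(f)\in\{-\Delta,\dots,\Delta\}$ for each face $f$ of $G$, and a set of served parcels. A vertex is *reached* if edges of positive multiplicity connect it to the root. We require that:

- all degrees in $G/Z$ under $m$ are even;
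- all edges of positive multiplicity and all served parcels are reached;
- the heights on the two sides of each $e\in E'$ differ by at most $m_e$.

Height differences will represent net flows.

The edges in $E'$ and the parcels are called *atoms*. An edge has a value in $\mathbb R^2$ that depends on its multiplicity and its two heights. A parcel has a fixed value in $\mathbb R^2$ if it is served, and value zero otherwise. The values of atom $i$ have norm at most a weight $w_i>0$, and $w=\sum_iw_i$.

For a configuration $\xi$, let $\mathrm{val}(\xi)$ be the sum of the values. Let $\mathrm{val}_\omega(\xi)$ be this sum with the value of atom $i$ multiplied by $\omega_i$. Let $\mathrm{err}(\omega)$ be the least number such that, for every configuration $\xi$, some configuration $\xi'$ reaching the same marked vertices satisfies

$$\|\mathrm{val}_\omega(\xi)-\mathrm{val}(\xi')\|\le\mathrm{err}(\omega).$$

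**Proposition 6.** *For every $\alpha>0$ there is a random vector $\omega\ge0$ with the following properties.*

1. *$\mathbb E\,\omega_i=1$ for every atom. The number of nonzero entries is bounded in terms of $h$, $\Delta$ and $\alpha$.*
2. *The atoms have a fixed partition into cells on which the restrictions of $\omega$ are independent. A cell is either one atom with $\omega_i=1$, or has weight at most $\alpha w$. On every cell, $\sum\omega_iw_i=\sum w_i$ always holds.*
3. *$\mathbb E\,\mathrm{err}(\omega)\le\alpha w$.*

The proof is in Appendix A. The error covers all configurations simultaneously, so $\xi$ may be chosen after $\omega$ is known. This is what allows the use of a $U$-decomposition that depends on the sample.

## 5 A single ring

Section 5.1 collects basic estimates. Section 5.2 treats the parts of a plane graph that hang from a cut vertex. Section 5.3 completes the proof of Proposition 5. We assume $C\ne\emptyset$.

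### 5.1 Basic estimates

A closed walk from the depot that leaves the unit disc contributes at least its mass to $\Lambda$. Hence $\Lambda\ge1$, and the signatures that have an anchor with nonzero image have total mass at most $\Lambda$.

Let $\ell_v=\sum_{\sigma:v\in L_\sigma}\mu^\sigma$. A customer $v\in C$ is *special* if $\ell_v\ge\varepsilon$. There are at most $k\Lambda/\varepsilon$ special customers.

By the giant tour system, $\theta$ crosses every cut with total value at least 2. By the Tutte–Nash-Williams theorem, its undirected version dominates a convex combination of spanning trees. So the images have a spanning tree of length at most $\bar c\cdot\theta\le2\Lambda$.

The single-commodity flow gives $q(C)\le2Q\Lambda$. Doubling the tree and splitting the resulting tour greedily serves $C$ with at most $2q(C)/Q+1\le5\Lambda$ routes. Therefore $\lambda(C)=O(R\Lambda)$.

From (6) we obtain

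$$\sum_{v\in C}q_vy_v^{\sigma,j}\,|v-g(a_j)|\le\frac{B_\sigma}{k}\,\bar c\cdot x^{\sigma,j}. \tag{8}$$

Use (8) for the signatures whose anchors all have image zero, and (5) with $T=\emptyset$ for the others. This gives

$$\sum_\sigma\sum_{v\in C}\frac{q_vy^\sigma_v}{B_\sigma}\le2\Lambda. \tag{9}$$

### 5.2 Blocks and parcels

Let $G$ be a plane graph that contains the images and preserves their distances within a factor $1+\varepsilon$. Send every arc along a fixed shortest path of $G$. Let $x_e$ be the total flow that $\theta$ puts on edge $e$. Then

$$\sum_ec_ex_e\le\bar c\cdot\theta+2\varepsilon\Lambda.$$

Contract an edge set whose removal from the dual leaves treedepth at most $h$, and take the vertex containing the depot as the root. The blocks of the contracted graph are its maximal 2-connected subgraphs, bridges and loops. Each block has a *top* vertex, nearest to the root. A *branch* is a block together with all blocks below it. The customers of a branch are the customers of $C$ at its vertices other than the top.

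For a block $b$, call a vertex *required* if it is the top, or if a customer of $C$ lies at or below it. Let $t_b$ be the length of a shortest closed walk in $b$ through the required vertices.

**Lemma 7.** *For every $\alpha>0$, if $K$ is large enough in terms of $h$ and $\alpha$, then $t_b\le\sum_{e\in b}c_ex_e+\alpha c(b)$.*

*Proof.* List the required vertices $v_0,v_1,\dots$ along an optimal walk, starting at the top. For $i\ge1$, let $\pi_i$ be twice the distance in $b$ from $v_{i-1}$ to $v_i$. Then $\sum\pi_i\le2t_b\le4c(b)$.

Contract all edges outside $b$, and apply Proposition 6 with $\Delta=0$ and only the top marked. The cut condition holds because $b$ is a block. We use scalar values: edge $e$ has value $c_em_e$, and a parcel at $v_i$ has value $-\pi_i$. Thus we can take $w\le6c(b)$.

Any configuration can be completed by joining each unserved $v_i$ to $v_{i-1}$ with a doubled path. Its value is therefore at least $t_b-\sum\pi_i$.

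Given $\omega$, let $U$ contain one customer at or below each sampled parcel. Draw a walk from a $U$-decomposition of the giant tour system. Map it to $b$ and reduce its multiplicities by multiples of two. This gives a configuration serving all sampled parcels, whose expected $\omega$-value is at most $\sum_{e\in b}c_ex_e-\sum\pi_i$. Property 3 with accuracy $\alpha/6$ proves the claim. □

In both cases of Section 5.3, we declare certain branches to be *hanging*. The customers of a maximal hanging branch, if any, form a parcel $P$ located at its top. Its length $t(P)$ is the sum of $t_b$ over the blocks of the branch. Every other customer of $C$ is a parcel of length zero at its own vertex. In Appendix B, a few customers are additionally split off as separate parcels.

We also divide the service variables among at most $\Gamma$ *colors* $\chi$, so that $\sum_\chi y_v^\chi=1-\ell_v$. Write $q^\chi(P)=\sum_{v\in P}q_vy_v^\chi$. Color $\chi$ *keeps* parcel $P$ if $q^\chi(P)\ge\varepsilon q(P)/\Gamma$. Define

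$$y_P^\chi=\begin{cases}q^\chi(P)/q(P)&\text{if }\chi\text{ keeps }P,\\0&\text{otherwise,}\end{cases}\qquad Y_P=\sum_\chi y_P^\chi\le1.$$

A *representative* of $P$ is a member drawn with probability proportional to demand, independently of all other choices. If $\chi$ keeps $P$, its representative $v$ satisfies $\mathbb E\,y_v^\chi=y_P^\chi$.

**Lemma 8.** *Suppose that $h$ and $c(G)/\Lambda$ are bounded, that each special customer is a parcel by itself, and that $\sum_Pt(P)\le\sum_{b\text{ hanging}}t_b+O(\varepsilon\Lambda)$. For sufficiently large $K$, inequality (7) follows from*

$$(1-O(\varepsilon))\Big(\sum_PY_P\lambda(P)+\sum_{v\text{ special}}\ell_v\lambda_v\Big)\le\sum_{e\text{ not hanging}}c_ex_e+\sum_Pt(P)+O(\varepsilon\Lambda). \tag{10}$$

*Proof.* A parcel without special customers has $Y_P\ge1-2\varepsilon$. A special customer has $Y_{\{v\}}+\ell_v\ge1-\varepsilon$. So the sum in parentheses is at least $(1-2\varepsilon)\lambda(C)$. Apply Lemma 7 with $\alpha c(G)\le\varepsilon\Lambda$. The right side of (10) is then at most $\sum_ec_ex_e+O(\varepsilon\Lambda)$. □

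### 5.3 Many vehicles and few vehicles

When $\Lambda$ is large, a fine grid has negligible length, and segments can be drawn independently and combined into routes. When $\Lambda$ is bounded, only a bounded mass of routes visits $C$. We then treat whole routes and control their loads through (5).

**Proposition 9.** *There are $\Lambda_0$ and $K_0$, depending only on $\varepsilon$, such that (7) holds whenever $\Lambda\ge\Lambda_0$ and $K\ge K_0$.*

**Proposition 10.** *For every $\varepsilon$ and $\Lambda_0$ there is a $K_1$ such that (7) holds whenever $\Lambda<\Lambda_0$ and $K\ge K_1$.*

The proofs are in Appendices B and C. Taking $K=\max\{K_0,K_1\}$ proves Proposition 5, and hence Theorem 2.

## 6 Conclusion and future research

For the CVRP in the Euclidean plane with an unlimited fleet, compact formulations can approach the set partitioning bound within any fixed relative error. No restriction on demands or route lengths is needed, and the constraints need no information about the locations.

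Our proof gives a degree far beyond practical use. It would be valuable to determine the smallest degree needed for a given error. We have not shown that the degree must grow as the error tends to zero. The analysis relies on planar duality, so it does not cover higher dimensions. The variant with a prescribed number of vehicles is also not covered.

## References

Adamaszek A, Czumaj A, Lingas A (2010) PTAS for $k$-tour cover problem on the plane for moderately large values of $k$. *International Journal of Foundations of Computer Science* 21(6):893–904.

Applegate D, Bixby R, Chvátal V, Cook W (2001) TSP cuts which do not conform to the template paradigm. *Computational Combinatorial Optimization*, LNCS 2241 (Springer).

Arora S (1998) Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM* 45(5):753–782.

Balinski M, Quandt R (1964) On an integer program for a delivery problem. *Operations Research* 12(2):300–304.

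Blauth J, Traub V, Vygen J (2023) Improving the approximation ratio for capacitated vehicle routing. *Mathematical Programming* 197:451–497. arXiv:2011.05235.

Carr R (2004) Separation algorithms for classes of STSP inequalities arising from a new STSP relaxation. *Mathematics of Operations Research* 29(1):80–91.

Dollevoet T, Munari P, Spliet R (2020) A $p$-step formulation for the capacitated vehicle routing problem. Econometric Institute Report EI-2020-01. Revised version in *Transportation Science* 60(1):87–100. Our numbering refers to the report.

Dvořák Z, Sereni J-S (2020) On fractional fragility rates of graph classes. *Electronic Journal of Combinatorics* 27(4). arXiv:1907.12634.

Fernandez de la Vega W, Lueker G (1981) Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1(4):349–355.

Filtser A (2019) On strong diameter padded decompositions. *APPROX/RANDOM 2019*. arXiv:1906.09783.

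Gavish B (1984) The delivery problem: new cutting plane procedures. TIMS XXVI conference, Copenhagen.

Grandoni F, Mathieu C, Zhou H (2023) Unsplittable Euclidean capacitated vehicle routing: a $(2+\epsilon)$-approximation algorithm. *ITCS 2023*.

Haimovich M, Rinnooy Kan A (1985) Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research* 10(4):527–542.

Klein P (2008) A linear-time approximation scheme for TSP in undirected planar graphs with edge-weights. *SIAM Journal on Computing* 37(6):1926–1952.

Klein P, Plotkin S, Rao S (1993) Excluded minors, network decomposition, and multicommodity flow. *STOC 1993*, 682–690.

Narasimhan G, Smid M (2007) *Geometric Spanner Networks* (Cambridge University Press).

Rao S, Smith W (1998) Approximating geometrical graphs via "spanners" and "banyans". *STOC 1998*, 540–550.

Romero M, Wrochna M, Živný S (2023) Pliability and approximating Max-CSPs. *Journal of the ACM* 70(6).

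Sherali H, Adams W (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* 3(3):411–430.

Sitters R (2025) An $n^{O(\log\log n)}$ time approximation scheme for capacitated VRP in the Euclidean plane. arXiv:2507.15549.

## A Proof of Proposition 6

We decompose the graph into a hierarchy of bounded depth and construct $\omega$ by induction on it.

**Pieces.** Let $H$ be the dual of $G$ without $Z$. For a connected set $X$ of vertices of $H$, let $E(X)$ be the edges of $E'$ with a side in $X$.

The top piece is $E'$. Its children are the nonempty sets $E(X)$ for the components $X$ of $H$. To obtain the children of $E(X)$, remove from $X$ a face that lowers its treedepth. The children are the sets $E(X_i)$ for the resulting components $X_i$, and each remaining edge by itself. At most $h$ faces are removed along any descending path.

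Parcels at the root are additional children of the top piece. Every other parcel is assigned to an edge incident with its vertex. The children of a single remaining edge are the edge atom and its parcels. The weight of a piece includes its parcels.

Every piece is connected in $G/Z$. Indeed, a face boundary becomes a closed walk in $G/Z$, and faces adjacent in $H$ share an edge. The *terminals* of a piece are those of its vertices that are marked or incident with an edge outside the piece.

**Structure of the children.** We claim that every piece $J$ has boundedly many terminals, and that its children that are edge sets consist of:

- boundedly many individual children;
- boundedly many *chains*, in which each child has two terminals, and consecutive children meet at a vertex that lies in no other child and is not a terminal of $J$;
- any number of *petals*, whose only terminal is $o$.

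We argue from the top down. Let $\Theta$ be the bipartite incidence graph of these children and their terminals. Map an even edge set of $G/Z$ to the set of pairs (child, vertex) such that the vertex has odd degree within the child. This map is linear over $\mathbb F_2$. Its image contains every cycle of $\Theta$, because the children are connected.

The even edge sets are generated by the face boundaries. A face boundary maps to zero if it lies inside one child or outside $J$. This is the case for all faces except the at most $h$ removed ones. Hence the cycle space of $\Theta$ has dimension at most $h$.

By the cut condition, a child with one terminal is a petal. After deleting the petals, every leaf of $\Theta$ is a terminal of $J$. A connected graph with boundedly many leaves and a cycle space of bounded dimension is a subdivision of a bounded graph. Breaking its subdivided edges at the terminals of $J$ gives the chains. It also follows that each child has boundedly many terminals. This proves the claim.

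**States.** The *state* of a configuration on a piece $J$ records:

- the heights of the faces removed above $J$;
- the degree parity within $J$ at each terminal;
- which terminals are reached;
- which reached terminals are connected within $J$.

The state on a parcel records whether its vertex is reached. Edge atoms are left unchanged when their own parent is processed.

If two configurations have the same state on $J$, we may substitute the part of one on $J$ into the other. For $J=E(X)$, this part includes the heights of $X$. The result is a configuration. The states on pieces containing $J$ or disjoint from $J$ do not change.

Let $\mathcal A_J(s)$ be the set of values on $J$ of configurations with state $s$. Let $\mathrm{err}_J(\omega)$ be the largest distance, over all configurations, between the $\omega$-value on $J$ and the corresponding set $\mathcal A_J(s)$. We prove the proposition for each piece, with $\mathrm{err}_J$ in place of $\mathrm{err}$. For an atom, take $\omega=1$.

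Consider a configuration on a chain. Call a child *through* if its terminals are reached and connected within it, and *empty* if neither is reached. The root is not in the interior of the chain. Therefore all children strictly between the first and last children that are not through are empty. Also, all children in the chain have the same terminal parity.

**The sample.** Let $w_J$ be the weight of $J$, and let $\beta>0$ be small. Use the induction hypothesis with accuracy $\beta$ for all children.

Treat the individual children, an edge atom, and the children of weight above $\beta w_J$ separately, each with its own independent sample. Group the other children into boundedly many *chunks* of weight at most $2\beta w_J$. A chunk consists of consecutive children of one chain, of petals, or of parcels at one vertex.

For a chunk of weight $\bar w$, draw $M$ children independently, choosing child $i$ with probability $w_i/\bar w$. For each draw, take an independent sample for that child and multiply it by $\bar w/(Mw_i)$. Add these vectors. Properties 1 and 2 hold when $2\beta\le\alpha$. The cells are the chunks and the cells of the separately treated children.

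**The error.** Fix a configuration. In each chain, call a chunk *irregular* if it contains the first or last child that is not through. We leave the configuration unchanged on irregular chunks. This causes an error of at most $8\beta w_J$ per chain.

On any other chunk, the states of all children are determined by one of boundedly many *modes*. A mode specifies the heights of the removed faces. For a chain, it also specifies the parity and whether the children are through or empty. For parcels, it specifies whether their vertex is reached.

Fix a mode for which all corresponding sets $\mathcal A_i$ in the chunk are nonempty. Up to the scaled errors of the drawn children, the $\omega$-value of the chunk lies in the Minkowski sum

$$\sum_{\text{draws }i}\frac{\bar w}{Mw_i}\,\mathcal A_i.$$

In any unit direction, the support function of this set is an average of $M$ independent variables bounded by $\bar w$. Its mean is the support function of $\sum_i\mathcal A_i$, where this sum is over all children in the chunk.

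Apply Chebyshev's inequality to all modes and a finite net of directions. For a sufficiently large bounded $M$, the largest difference between the two support functions, over all modes and directions, has expectation at most $\beta\bar w$. This difference bounds the distance from any point of the sampled sum to $\mathrm{conv}\sum_i\mathcal A_i$.

Now add all chunks that are not irregular. Each of their sets $\mathcal A_i$ lies in a disc of radius $\beta w_J$ around zero. By the Shapley–Folkman lemma in $\mathbb R^2$, every point in the convex hull of their sum is within $4\beta w_J$ of the sum itself. A point of the sum is realized by substituting children one at a time.

The errors of the children have total expectation at most $\beta w_J$. Altogether,

$$\mathbb E\,\mathrm{err}_J\le(6+8\cdot\text{number of chains})\,\beta w_J.$$

The number of chains does not depend on $\beta$, so a sufficiently small $\beta$ completes the induction. The terminals of the top piece are the marked vertices, which gives property 3. □

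## B Proof of Proposition 9

We construct random routes, apply Lemma 4 to them, and derive (10). The parameters are chosen in the order $\Gamma,\nu,\rho',\Delta,\Lambda_0$, followed by the accuracies of the contraction and of the sample.

### B.1 Colors

Let $\rho=\varepsilon/k$. Round the image of each anchor to a nearest point of $\rho\mathbb Z^2$. The resulting sequence is the *type* $\tau$ of the signature. There are boundedly many types.

Add dummy signatures to each type. They have no customers and budget zero, and their walks follow the points of $\tau$. We do this so that type $\tau$ has mass $N_\tau/\varepsilon^2$ for an integer $N_\tau\ge\nu\Lambda$. For small $\nu$ and large $\Lambda_0$, the added length is at most $\varepsilon\Lambda$.

Sort the signatures of each type by increasing budget, and divide them into $1/\varepsilon$ consecutive *groups* of mass $N_\tau/\varepsilon$. A signature may be split proportionally between groups.

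A color $\chi$ is a group together with a segment index. Its service $y_v^\chi$ is the sum of the corresponding variables $y_v^{\sigma,j}$. Its budget $B_\chi$ is the largest budget in the group. The number of colors is at most a bounded $\Gamma$, and (9) gives

$$\sum_\chi q^\chi(C)/B_\chi\le2\Lambda. \tag{11}$$

### B.2 A backbone

Let $F_0$ be the square grid on $[-R,R]^2$ with a small spacing $\rho'$ that divides $\rho$. Let $G$ consist of $F_0$ and a spanner on the images and the grid points, with crossings added as vertices. Then $c(G)/\Lambda$ is bounded.

Map all flows to $G$, and extend the segments to their rounded endpoints. Color $\chi$ now has a flow $X^\chi$ of value $N_\tau/\varepsilon$ from a grid point $a_\chi$ to a grid point $a'_\chi$. Only signatures of total mass at most $\Lambda$ need an extension, so the added length is $O(k\rho\Lambda)=O(\varepsilon\Lambda)$.

Let $X_e^\chi$ be the usage of $e$ in both directions, and let $\hat x_e=\sum_\chi X^\chi_e$. Then $\hat x\ge x$ and $\sum_ec_e(\hat x_e-x_e)=O(\varepsilon\Lambda)$.

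Take a low-diameter partition of the dual without $F_0$, using lengths $\hat x$ and an integer diameter $\Delta$. Choose an outcome in which the edges between clusters have total $c$-length $O(\Lambda/\Delta)$. Add these edges to $F_0$, and let the *backbone* $F$ be the component containing $F_0$. Then

$$c(F)\le c(F_0)+O(\Lambda/\Delta). \tag{12}$$

Call the faces of $F$ *regions*. Within a region, all faces of $G$ that touch $F$ belong to one cluster. Indeed, consecutive such faces along the boundary are separated by an edge outside $F$ with an end on $F$. If that edge joined different clusters, it would belong to $F$.

Fix a *base face* touching $F$ in each region. Every other face touching $F$ in that region is joined to the base face by a dual path inside the region of $\hat x$-length at most $\Delta$.

### B.3 Parcels

Choose $D$ by fragility, with $c(D)/\Lambda$ sufficiently small. Contract $F\cup D$, so that the root contains $F$. All blocks that do not contain the root are hanging. A maximal hanging branch, together with the edges contracted into its vertices, is connected and disjoint from $F_0$. It therefore lies in one grid square.

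Form the parcels as in Section 5.2. We may *split off* a customer from a hanging parcel. It then becomes a parcel at the same top vertex with length $3\rho'$, which pays for a direct detour in the plane. The rest of the parcel retains its length, and is discarded if empty.

First split off all special customers. Then, whenever a color $\chi$ keeps a hanging parcel containing customers of demand above $\varepsilon^3B_\chi$, split those off. This happens at most once for each original parcel $P$ and each color, and it concerns at most $\Gamma q^\chi(P)/(\varepsilon^4B_\chi)$ customers.

By (11), at most $k\Lambda/\varepsilon+2\Gamma\Lambda/\varepsilon^4$ customers are split off in total. We choose $\rho'$ so that their lengths sum to at most $\varepsilon\Lambda$. Together with (2), this ensures that every customer in a parcel kept by $\chi$ has demand at most $\varepsilon^3B_\chi$.

Delete the hanging edges from $G$, and let $G_1$ be the component containing $F$. Let $Z$ be its edges in $F\cup D$. Deleting a hanging edge contracts its dual edge, so the dual of $G_1$ without $Z$ is a minor of the dual of $G$ without $D$. It has bounded treedepth. All blocks of $G_1/Z$ contain the root, so the cut condition holds with only the root marked.

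### B.4 A random configuration for one color

Fix a color $\chi$. Write $a=a_\chi$, $a'=a'_\chi$ and $N=N_\tau$.

For a set $U$ of at most $K$ customers, the $U$-decompositions express $X^\chi$ as weighted walks and cycles. Cut them at every visit to $F$. Set aside the edges of $F$, and discard the cycles that avoid $F$. We call the remaining parts *excursions*. Each has both ends on $F$ and lies in one region.

Whenever an excursion enters a maximal hanging branch, reroute it within the edges contracted into the top vertex. It then lies in $G_1$ and still visits that vertex.

An excursion $\eta$ conserves flow at every vertex off $F$. Hence there is an integer function $\psi_\eta$ on the faces of $G_1$ whose difference across each edge outside $F$ is the net flow of $\eta$. We normalize it to vanish on the base face and outside the region of $\eta$.

Let $f$ be a face touching $F$. We can compute $\psi_\eta(f)$ by following the boundary of the region from the base face, crossing only ends of edges at $F$. The excursion uses one such end to leave $F$ and one to return. Writing $\int$ for the weighted sum over excursions, we obtain three facts.

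- $\psi_\eta(f)\in\{-1,0,1\}$.
- $\bar\psi(f)=\int\psi_\eta(f)$ depends only on the net flows of $X^\chi$ at $F$. In particular, it does not depend on $U$.
- $\int|\psi_\eta(f)|\le\Delta$. Indeed, rerouting does not change $\psi_\eta(f)$. If this value is nonzero, the original excursion crosses the short dual path from Section B.2.

We now define the values for Proposition 6. Let $\kappa_f$ be the length of the backbone edges on the boundary of $f$, counted with multiplicity. Edge $e$ has value $(c_em_e,0)$. For each face with $\kappa_f>0$, add $\kappa_f|\psi(f)-\varepsilon\bar\psi(f)|$ to the first coordinate of one of its edges outside $Z$, if it has such an edge.

Let $\lambda'=(1-20\varepsilon)\lambda$. We use only the parcels kept by $\chi$, with values

$$\Big(t(P)+d^\chi(P)-\lambda'(P),\ \frac{q(P)}{B_\chi}\Big),\qquad\text{where}\quad d^\chi(P)=\sum_{v\in P}\frac{2q_v|v-a|}{\varepsilon^3B_\chi}.$$

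By (11), these parcels have total demand at most $2\Gamma\Lambda B_\chi/\varepsilon$. Together with $\lambda(C)=O(R\Lambda)$, this shows that $w/\Lambda$ is bounded.

Draw $\omega$ with accuracy $\alpha$, and let $U$ consist of representatives of the sampled parcels. Take each excursion an independent Poisson number of times, with mean $\varepsilon$ times its mass. Add their multiplicities and their functions $\psi_\eta$. Truncate the heights to $[-\Delta,\Delta]$, and reduce multiplicities above $2\Delta+2$ by multiples of two to $2\Delta+1$ or $2\Delta+2$. This gives the multiplicities and heights of a configuration $\xi$.

We have $\mathbb E\,m_e\le\varepsilon X_e^\chi$. Before truncation, the height of a face touching $F$ has mean $\varepsilon\bar\psi(f)\in[-\Delta,\Delta]$ and variance at most $\Delta$. Hence

$$\mathbb E\,|\psi(f)-\varepsilon\bar\psi(f)|\le\sqrt\Delta.$$

A sampled parcel with representative $v$ is reached with probability at least $1-e^{-\varepsilon y_v^\chi}\ge(1-\varepsilon)\varepsilon y_v^\chi$. By thinning, we serve it with probability exactly $(1-\varepsilon)\varepsilon y_v^\chi$.

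These statements hold conditionally on $\omega$ and the representatives. Since $\mathbb E\,\omega_i=1$, they bound $\mathbb E\,\mathrm{val}_\omega(\xi)$ atom by atom. Proposition 6 gives a random configuration $\xi'$ whose expected value is within $\alpha w$ of $\mathbb E\,\mathrm{val}_\omega(\xi)$.

### B.5 From a configuration to walks

Let $m$ and $\psi$ now belong to $\xi'$. If a face with $\kappa_f>0$ has no edge outside $Z$, reset its height to an integer nearest to $\varepsilon\bar\psi(f)$.

Take the decomposition for $U=\emptyset$, and use it to define $\bar\psi$ on all faces. Its rerouted excursions and backbone edges form a net flow $X_0$ from $a$ to $a'$ of value $N/\varepsilon$. Let $\nabla$ denote differences across edges, so that $\nabla$ of any function on the faces is a circulation. Then

$$\varphi=\varepsilon X_0+\nabla(\psi-\varepsilon\bar\psi)$$

is a flow of value $N$ from $a$ to $a'$.

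Outside $F$, this flow equals $\nabla\psi$. It is therefore integral there, and its absolute value is at most $m_e$ outside $Z$ and at most $2\Delta$ on $D\setminus F$. Its length on $F$ is at most

$$\varepsilon\sum_{e\in F}c_eX_e^\chi+\sum_f\kappa_f|\psi(f)-\varepsilon\bar\psi(f)|.$$

By flow integrality, we can round it on $F$ at an additional length of at most $c(F)$.

Take $m_e$ copies of each edge outside $Z$ and $|\varphi_e|$ copies of each edge in $Z$. Add the block walks of the served parcels, other than those that were split off. After subtracting $|\varphi|$, the total degree at each contracted vertex is even. Within each reached contracted vertex, one or two extra copies of every edge therefore make the graph connected and make all degrees of the remainder even. Discard components that are not reached.

The result decomposes into $N$ paths from $a$ to $a'$ and some closed walks. By connectivity, the closed walks can be spliced into the paths. Add the detours to the served customers that were split off, and assign each served customer to one of the $N$ walks through it.

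Along each walk, lay out the served demands as consecutive intervals. Place marks with spacing $\varepsilon^3B_\chi$ and a uniform offset. At each customer whose interval contains a mark, insert a trip to $a$ and back. The expected extra length is the sum of $d^\chi(P)$ over the served parcels.

We obtain a random *family* of $N$ walks from $a$ to $a'$ and some loops at $a$. Its members serve disjoint sets of customers, each of demand at most $2\varepsilon^3B_\chi$. Combining the estimates gives

$$\frac1\varepsilon\,\mathbb E\big[\text{length}-\lambda'(\text{served})\big]\le\sum_{e\text{ not hanging}}c_eX_e^\chi+(1-\varepsilon)\sum_Py_P^\chi\big(t(P)+d^\chi(P)-\lambda'(P)\big)+\frac{\varepsilon\Lambda}{\Gamma}, \tag{13}$$

$$\mathbb E\,q(\text{served})\le\varepsilon q^\chi(C)+\alpha wB_\chi. \tag{14}$$

The last term of (13) bounds $O(\sqrt\Delta\,c(F)+\Delta c(D)+\alpha w)/\varepsilon$. By (12), this is achieved by choosing $\Delta$ large, then $\Lambda_0$ large, and then $c(D)/\Lambda$ and $\alpha$ small. Since $N\ge\nu\Lambda$, we may also assume

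$$(2k+2)/N\le\varepsilon,\qquad(2k+1)\alpha w/N\le\varepsilon/4.$$

### B.6 From walks to routes

Fix a group, and let $B$ be the common budget of its colors. We build a random closed walk from the following independent choices.

- For each segment, draw a family and choose one of its $N$ walks uniformly.
- For each segment, each possible family and each loop of that family, include the loop with the probability of the family divided by $N$.
- Draw a signature $\sigma$ from the next group of the same type, in proportion to mass. Add detours to the special customers in $L_\sigma$. These have length at most $2k\rho=2\varepsilon$.

The drawn signature has $B_\sigma\ge B$. For the last group, we instead take one of its own signatures with budget $B$ and add no detours.

The load served by the walks and loops is a sum of independent terms, each at most $2\varepsilon^3B$. By (14) and (5) with $T=\emptyset$, its mean is at most $(1+\varepsilon/4)B$. Its variance is thus at most $4\varepsilon^3B^2$.

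Condition on the selection of any one walk, loop or signature. By Chebyshev's inequality, the load exceeds $(1+\varepsilon)B$ with probability at most $16\varepsilon$. A given customer of the selected object also occurs in another selected object with probability at most $(2k+2)/N\le\varepsilon$.

Lemma 4 applies whenever the load is at most $(1+\varepsilon)B$. Therefore the expected length of the closed walk is at least the expected $\lambda'$-price of its customers, counted with multiplicity.

The special customers of the first group of each type have not yet been counted. For a signature in that group, follow the points of the type and add the detours. This walk is at least as long as the price of those customers. The first groups contain an $\varepsilon$ fraction of every type, so these walks cost $O(\varepsilon\Lambda)$ in total. All detours together also cost $O(\varepsilon\Lambda)$, because signatures with special customers have mass at most $\Lambda$.

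Multiply the inequality for each group by its mass $N/\varepsilon$, use (13), and sum over the groups. This yields (10) with the additional term $\sum_{\chi,P}y_P^\chi d^\chi(P)$ on the right. Each parcel has diameter at most $2\rho$, and rounding moves an anchor by at most $\rho$. By (8) and (11), the additional term is at most

$$\frac{2}{\varepsilon^3}\Big(\frac{\bar c\cdot\theta}{k}+6\rho\Lambda\Big)=O(\varepsilon\Lambda).$$

Thus (10) holds, and Lemma 8 completes the proof. □

## C Proof of Proposition 10

Here $1\le\Lambda<\Lambda_0$, so the number of special customers is bounded.

**Colors.** A color $\chi$ is a set of special customers. It collects the signatures for which $\chi$ is exactly the set of special customers in $L_\sigma$. We consider only colors that have a signature, and their number $\Gamma$ is bounded.

Let $\mu^\chi$, $y_T^\chi$ and $x_e^\chi$ be the sums over these signatures, and let $B_\chi$ be their largest budget. By (9), $\sum_\chi q^\chi(C)/B_\chi\le2\Lambda_0$. The parcels kept by $\chi$ will thus have total demand at most $M_0B_\chi$, where $M_0=2\Gamma\Lambda_0/\varepsilon$.

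**Parcels.** Let $G$ be a plane spanner on the images, so that $c(G)$ is bounded. Choose $D$ by fragility, with $c(D)$ small, and contract it.

Let $\delta>0$ be small. A branch is hanging if it has no special customer and its customer set $P$ satisfies $q^\chi(P)\le\delta B_\chi$ for every color. Form the parcels as in Section 5.2. A hanging parcel kept by $\chi$ has demand at most $\delta'B_\chi$, where $\delta'=\Gamma\delta/\varepsilon$. We require $\delta'\le\varepsilon$.

Let $Z$ consist of $D$ and the hanging edges. The lowest remaining blocks belong to branches that are not hanging and have disjoint customer sets. Their number is at most the number of special customers plus $2\Lambda_0/\delta$.

Mark the root, the vertices of the special customers, and one vertex other than the top in each lowest remaining block. The number of marks is bounded. The cut condition holds, since a part separated from the root contains a lowest block.

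**Values.** Fix $\chi$, and apply Proposition 6 with $\Delta=0$. Edge $e$ has value $(c_em_e,0)$. We use only the kept parcels, with values

$$\big(t(P)-(1-2\varepsilon)\lambda(P),\ q(P)/B_\chi\big).$$

We can take $w\le w_0$, where $w_0$ is a bound on $4c(G)+\lambda(C)+M_0$. This bound does not depend on $D$ or $\delta$.

Suppose a configuration reaches the customers in $\chi$ and has second coordinate at most $1+\varepsilon$. Add the block walks of its served parcels and at most two copies of each edge of $D$. This gives a closed walk through the depot, the customers in $\chi$, and all served customers.

No customer in $\chi$ lies in a kept parcel, since such a customer is a parcel by itself and has $y_v^\chi=0$. By (2) and $\delta'\le\varepsilon$, every served customer has demand at most $\varepsilon B_\chi$. Apply Lemma 4 to a signature of this color with budget $B_\chi$. The first coordinate of the configuration is then at least

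$$(1-2\varepsilon)\lambda(\chi)-2c(D). \tag{15}$$

**The sampled load.** Draw $\omega$ with accuracy $\alpha$, and let $U$ consist of representatives of the sampled parcels. Each closed walk in the $U$-decompositions of this color gives a configuration $\xi$, in which a sampled parcel is served if its representative is served. Let $L$ be the second coordinate of $\mathrm{val}_\omega(\xi)$. We write $\int$ for the weighted sum over these walks.

For an integer $2\le d\le K$, expand $\mathbb E\int L^d$ as a sum over $d$-tuples of parcels. Each term contains the factor $y^\chi_T\le1$, where $T$ is the set of representatives in the tuple. There are three kinds of tuples.

1. Tuples with two entries in the same cell of weight at most $\alpha w$ contribute at most $d^2\alpha w_0^d$, by property 2. For every other tuple, the product of the multipliers $\omega_P$ has mean one.
2. Among the other tuples, those that repeat a parcel with several customers contribute at most $d^2\delta'M_0^{d-1}$.
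3. In the remaining tuples, the representatives are independent. By repeated use of (5), they contribute at most

$$B_\chi^{-d}\sum_{v_1,\dots,v_d\in C}q_{v_1}\cdots q_{v_d}\,y^\chi_{\{v_1,\dots,v_d\}}\le\frac{q^\chi(C)}{B_\chi}\le2\Lambda_0.$$

Given $d$, choose $\delta$ and $\alpha$ so that the first two contributions are each at most one. By Markov's inequality, the expected mass of walks with $L>1+\varepsilon/2$ is at most $(2\Lambda_0+2)(1+\varepsilon/2)^{-d}$.

**The bound.** Call a walk *active* if $\chi\ne\emptyset$ or it serves a representative. Active walks visit $C$, so their mass is at most $\Lambda_0$. For a walk that is not active, the first coordinate of $\mathrm{val}_\omega(\xi)$ is nonnegative and $\lambda(\chi)=0$.

For an active walk with $L\le1+\varepsilon/2$ and $\mathrm{err}(\omega)\le\varepsilon/2$, the configuration $\xi'$ from Proposition 6 satisfies the conditions of (15). The first coordinate of $\mathrm{val}_\omega(\xi)$ is therefore at least (15) minus $\mathrm{err}(\omega)$. In all cases, that coordinate is at least $-w_0$, and $\lambda(\chi)\le w_0$.

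Integrating and taking expectations gives

$$\sum_{e\notin Z}c_ex_e^\chi+\sum_Py_P^\chi\big(t(P)-(1-2\varepsilon)\lambda(P)\big)\ge(1-2\varepsilon)\mu^\chi\lambda(\chi)-E,$$

where

$$E=\Lambda_0\Big(2c(D)+\alpha w_0+\frac{4\alpha w_0^2}{\varepsilon}\Big)+2w_0(2\Lambda_0+2)(1+\varepsilon/2)^{-d}.$$

Choose $d$ large, and then $\delta$, $c(D)$ and $\alpha$ small, so that $E\le\varepsilon/\Gamma$. Now sum over the colors. Since

$$\sum_\chi\mu^\chi\lambda(\chi)=\sum_{v\text{ special}}\ell_v\lambda_v,$$

and since $Y_P\le1$ and $\Lambda\ge1$, we obtain (10). Lemma 8 completes the proof. □
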